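\documentclass[a4paper]{amsart}
\usepackage{geometry,amssymb,pifont}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bs}{\beta^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newenvironment{pfof}[1]{\medskip\noindent{\bf Proof of #1 ---}}{\hfill\qed\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title{A remark on the lasso and rigid almost-Euclidean sections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Lasso; Dantzig selector; Lower bound; Almost-Euclidean section; Distortion.}

\begin{abstract}
De Castro bounded the errors of the lasso and the Dantzig selector through the distortion of the kernel of an $n\times p$ design. When the distortion has optimal order, his bounds apply up to sparsity of order $n/L$, where $L=\log(p/n)$. We show that, under Gaussian noise of variance $\sigma^2$, the sparsity at which the distortion guarantees useful prediction is only about $n/L^2$. For $0<\alpha<1$ and $C_\alpha\le L\le n^{1/4}$, we construct a subspace of optimal distortion such that, on every design with this kernel, some target with at most $n/L^{2-\alpha}$ non-zero entries forces a squared prediction error of at least $c_\alpha\sigma^2n$ on the lasso, for all tuning parameters. The exponent $2$ is sharp. For sparsity $L^2\le s\le cn/L^2$ and $L\ge C\log^5(n/s)$, we show that the error of the best design with the worst such kernel is $\sigma^2sL^2$, up to a factor $O(\log^5(n/s))$. The lower bounds extend to the Dantzig selector tuned a constant factor above the noise level. They come from sections of the $\ell_1$-ball that cannot be enlarged without a large loss in distortion.
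\end{abstract}
\maketitle

\section{Introduction}
We observe
\[
y=X\bs+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,\sigma^2\Id),
\]
where the design $X\in\R^{n\times p}$ has rank $n<p$ and the target $\bs$ is $s$-sparse, that is, it has at most $s$ non-zero entries. The lasso \cite{Tib} and the Dantzig selector \cite{CT} are defined by
\begin{gather*}
\beta^\ell\in\arg\min_\beta\Big\{\tfrac12\|y-X\beta\|_2^2+\lambda_\ell\|\beta\|_1\Big\},\\
\beta^d\in\arg\min_\beta\big\{\|\beta\|_1:\ \|X^\top(y-X\beta)\|_\infty\le\lambda_d\big\}.
\end{gather*}
Without noise, the success of $\ell_1$-minimization depends only on $\ker X$. De Castro \cite{dC} carried this point of view over to the noisy model. He derived oracle inequalities for both estimators from the distortion of $\ker X$ and the smallest singular value of $X$, and proposed almost-Euclidean sections of the $\ell_1$-ball as a source of designs.

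\subsection{Our goal}
Suppose that such a section $\Gamma$ is handed to an experimenter, who may choose any design with kernel $\Gamma$ and any tuning parameter. How small an error can be guaranteed? A lower bound for this problem limits every improvement of \cite{dC} obtained from a finer analysis, a better tuning or a better choice of rows.

There are two benchmarks for $\|X\hat\beta-X\bs\|_2^2$. Any interpolator of the data achieves about $\sigma^2n$. Best subset selection achieves $O(\sigma^2s\log(p/s))$ on every design \cite{RWY}, and the lasso does so on Gaussian designs when $s\log(p/s)\le cn$ \cite{BLT}.

\subsection{Framework}
A subspace $\Gamma\subset\R^p$ has distortion at most $\delta=\sqrt{p/S}$ if
\begin{equation}\label{dist}
\|\gamma\|_2\le\|\gamma\|_1/\sqrt S\qquad\text{for all }\gamma\in\Gamma .
\end{equation}
Throughout, $c$ and $C$ are positive universal constants that may change from line to line. We always assume that $64s\le S\le n$, and we write
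\[
L=\log(p/n),\qquad L_0=\log(n/s),\qquad R=ns/S .
\]
In codimension $n$, for $1\le L\le cn$, the largest possible $S$ has order $n/L$ \cite{Kas,GG}. We then call the distortion \emph{optimal}.

Let $\rho_n$ be the smallest singular value of $X$ and $\|X\|_{2,\infty}$ its largest column norm. Theorem 2.2 of \cite{dC} gives, with high probability,
\[
\|X\beta^\ell-X\bs\|_2\le 8\lambda_\ell\,\delta\sqrt s/\rho_n
\quad\text{for}\quad\lambda_\ell=C\sigma\|X\|_{2,\infty}\sqrt{\log p}.
\]
Since $n\rho_n^2\le p\|X\|_{2,\infty}^2$, the square of this bound is at best of order $\sigma^2R\log p$. At optimal distortion it is valid up to $s\approx n/L$, but its value $\sigma^2sL\log p$ has one logarithm more than the second benchmark. We shall see that the second logarithm is not an artifact of the proof.

\subsection{The rigidity property}
A design may put almost all its weight on $k$ of its rows. It then behaves like a design whose kernel has codimension $k$ and contains $\Gamma$. This leads us to look at all the enlargements of $\Gamma$.

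\begin{definition}
A subspace $\Gamma\subset\R^p$ is $(s,k)$-rigid if, for every subspace $\Gamma'\supset\Gamma$ of codimension at most $k$ in $\R^p$, there are $\gamma\in\Gamma'$ and an $s$-sparse vector $v$ with $\|v\|_1=1$ and $\|v-\gamma\|_1\le1/8$.
\end{definition}

\noindent Each such $\Gamma'$ violates the null space property of order $s$ and has distortion at least $\frac79\sqrt{p/s}$. Our main construction is the following.

\begin{theorem}\label{rigid}
There are universal constants $c_0,c_1\in(0,1)$ with the following property. Let $a\in[2,n/s]$ be a power of two and set $\chi=L_0/\log a$. Assume that
\begin{equation}\label{hyp}
S\le c_0n/L,\qquad R\ge L^3,\qquad a^2\chi^4L_0\le c_0L .
\end{equation}
Then some subspace $\Gamma\subset\R^p$ of codimension $n$ satisfies \eqref{dist} and is $(s,k)$-rigid with
\begin{equation}\label{k}
k=\Big\lfloor\frac{c_1}{\chi^4}\min\Big\{n,\ \frac{RL}{a^2L_0}\Big\}\Big\rfloor .
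\end{equation}
\end{theorem}

\begin{remark}
Let $0<\alpha<1$ and $C_\alpha\le L\le n^{1/4}$. The parameters chosen in the proof of Theorem \ref{main}(ii) give a subspace of optimal distortion $O(\sqrt{p/n}\,L^{1/2})$, all of whose enlargements of codimension at most $c\alpha^4n$ have distortion at least $\frac79\sqrt{p/n}\,L^{1-\alpha/2}$. Thus dividing the number of measurements by a constant, in the best possible way, can divide the recoverable sparsity by a factor of order $L^{1-\alpha}$.
\end{remark}

\section{Lower bounds}
We proceed in two steps. The first assumes only rigidity and turns it into a lower bound for every design. The second expresses this bound in terms of the distortion.

\begin{theorem}\label{lasso}
Let $\Gamma$ have codimension $n$, satisfy \eqref{dist} and be $(s,k)$-rigid, where $k\ge128s\log(47p/s)$. For every $X\in\R^{n\times p}$ with kernel $\Gamma$ and every $\sigma>0$, there are an $s$-sparse target $\bs$ and an event of probability at least $1-e^{-k/32}$ on which, for all $\lambda_\ell>0$ and all lasso solutions,
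\begin{equation}\label{low}
\|X\beta^\ell-X\bs\|_2^2\ge\frac{\sigma^2k}{4},\qquad
\|\beta^\ell-\bs\|_1\ge\frac{\sigma^2k}{24\,\|X^\top\varepsilon\|_\infty}.
\end{equation}
\end{theorem}

\begin{theorem}\label{main}
In each of the following cases, there is a subspace of codimension $n$ and distortion at most $\sqrt{p/S}$ that satisfies the hypotheses of Theorem \ref{lasso} with the indicated $k$.
\begin{itemize}
\item[(i)] If $S\le c_0n/L$, $L^3\le R\le n/L$ and $L\ge CL_0^5$, then one can take
\[k\ge c\,RL/L_0^5 .\]
\item[(ii)] Let $0<\alpha<1$. If $C_\alpha\le L\le n^{1/4}$, $S=c_0n/L$ and $s=\lfloor n/L^{2-\alpha}\rfloor$, then one can take
\[k\ge c\,\alpha^4n .\]
\end{itemize}
Here $C_\alpha$ depends only on $\alpha$.
\end{theorem}

The converse is a routine combination of John's theorem with the argument of \cite{dC}. The gain from $\log p$ to $\log(p/s)$ is in the spirit of \cite{BLT}.

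\begin{proposition}\label{upper}
Every subspace $\Gamma$ of codimension $n$ satisfying \eqref{dist} is the kernel of a design $X$ with $\|X\|_{2,\infty}\le1$ and
\begin{equation}\label{interp}
\|\gamma\|_2\le\|\gamma\|_1/\sqrt S+2\sqrt{n/S}\,\|X\gamma\|_2\qquad\text{for all }\gamma\in\R^p .
\end{equation}
For this design, $\lambda_\ell=\sigma(2+4\sqrt{\log(p/s)})$ and any $s$-sparse target, with probability at least $1-s/p$,
\[
\|X\beta^\ell-X\bs\|_2^2\le C\sigma^2R\log(p/s),\qquad
\|\beta^\ell-\bs\|_1\le C\sigma R\sqrt{\log(p/s)} .
\]
Moreover, $\Gamma$ lies in a subspace of codimension at most $CR\log(p/s)$ and distortion at most $\frac13\sqrt{p/s}$.
\end{proposition}

\noindent\ding{71} In the range of (i), $\log(p/s)=L+L_0\le2L$. The squared prediction error for the worst kernel, the best design and the best tuning therefore lies between
\[
c\,\sigma^2RL/L_0^5\qquad\text{and}\qquad C\sigma^2RL .
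\]
The ratio does not involve $p$. At optimal distortion, $RL$ has order $sL^2$. If $p\ge n^2$ and $\|X\|_{2,\infty}\le1$, then $\|X^\top\varepsilon\|_\infty\le C\sigma\sqrt L$ with high probability, and the $\ell_1$-bounds match up to the same factor.

\noindent\ding{71} At optimal distortion and for $L\le n^{1/4}$ large, Proposition \ref{upper} gives an error $o(\sigma^2n)$ whenever $s=o(n/L^2)$. By (ii), the exponent $2$ cannot be lowered. At $s\approx n/L^{2-\alpha}$ the lasso gains at most a constant factor over interpolation, while best subset selection has error $O(\sigma^2n/L^{1-\alpha})$ on the same designs. This applies, for instance, to $p=n^2$. For $L\approx n^{1/4}$ the gap is a power of $n$.

\noindent\ding{71} As \eqref{low} holds for all $\lambda_\ell$ at once, it covers cross-validation and oracle tuning. The target depends on the design and has large entries. We do not treat rescalings of the columns, which change the kernel, and we do not claim that $L_0^5$ is the best factor. The condition $L\ge CL_0^5$ leaves out the case where $p$ is polynomial in $n$ and $s\le n^{1-c}$.

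\subsection{Results for the Dantzig selector}
As in \cite{dC}, we take the tuning parameter above the noise level $\|X^\top\varepsilon\|_\infty$.

\begin{theorem}\label{dantzig}
In Theorem \ref{lasso}, the target and the event can be chosen so that, in addition, for all $0<\theta\le1$ and all $\lambda_d\ge(1+\theta)\|X^\top\varepsilon\|_\infty$,
\[
\|X\beta^d-X\bs\|_2^2\ge\frac{\theta^2\sigma^2k}{16},\qquad
\|\beta^d-\bs\|_1\ge\frac{\theta\,\sigma^2k}{16\,\|X^\top\varepsilon\|_\infty}.
\]
\end{theorem}

\noindent Inequality \eqref{interp} implies the property $\mathrm{UDP}(S/64,1/8,2\sqrt{n/S})$ of \cite{dC}. For that design, Theorems 2.1--2.4 there give the rates $\sigma^2R\log p$ and $\sigma R\sqrt{\log p}$ for both estimators. In the range of (i) with $p\ge n^2$, these four bounds are thus attained up to a factor $O(L_0^5)$.

\section{An overview of related results}
\subsection{The known lower bounds}
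Zhang, Wainwright and Jordan \cite[Corollary 1]{ZWJ} constructed a square design with restricted eigenvalue $\kappa$ on which every convex coordinate-separable penalty has squared prediction error at least $c\sigma^2\min\{n,s/\kappa\}$. They point out that the logarithm of the upper bounds is missing. The design of Proposition \ref{upper} has $\kappa\ge cS/n$, so Theorem \ref{main}(i) supplies this logarithm for the lasso, up to $L_0^5$. Bellec \cite{Bel} and van de Geer \cite{vdG} bound the error from below through the compatibility constant of the design, and Pathak and Ma \cite{PM} treat estimation on diagonal designs. These losses are tied to a particular matrix, not to its kernel.

The closest earlier statement about all matrices with a given kernel is due to Cahill, Chen and Wang \cite{CCW}. They found subspaces with the null space property that are not the kernel of any matrix with a small restricted isometry constant. This does not rule out optimal rates for the lasso, which require less than restricted isometry. Table \ref{tab} summarizes the comparison.

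\begin{table}[h]
\begin{tabular}{|c|c|c|}
\hline
Reference & Designs & Conclusion\\ \hline\hline
\cite{dC} & $\rho_n^2\approx\|X\|_{2,\infty}^2\,p/n$ & error $\le C\sigma^2R\log p$\\ \hline
\cite{ZWJ} & one matrix, $\kappa\approx S/n$ & error $\ge c\sigma^2R$\\ \hline
\cite{CCW} & all matrices with one kernel & no restricted isometry\\ \hline\hline
Theorem \ref{main}(i) & all matrices with one kernel & error $\ge c\sigma^2RL/L_0^5$\\ \hline
Theorem \ref{main}(ii) & all matrices with one kernel & error $\ge c\alpha^4\sigma^2n$\\ \hline
\end{tabular}
\medskip
\caption{Squared prediction error of the lasso. Each line holds under the hypotheses of the result cited.}\label{tab}
\end{table}

\subsection{The methods}
Theorem \ref{lasso} uses large targets, as in \cite{Bel}, and the link between denoising and the number of Gaussian measurements, for which see \cite{OH}. The new part is Theorem \ref{rigid}. Its starting point is the principle of Gluskin \cite{Glu} and Szarek \cite{Sza} that random normed spaces have few well-bounded operators. We need a Hilbert-valued version, property (P4) below. We approximate the unit balls by polytopes with few vertices, following the floating body approach of \cite{GKKMR}. We combine them along expanders at several scales, a device familiar from \cite{GLR}. Finally we take a tensor product with a Kashin subspace; see \cite{IS} for another use of tensor products. This last step makes the losses depend on $n/s$ instead of $n$.

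\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Appendix}
Gaussian vectors and matrices below have independent standard entries. We write $\ell_*(T)=\E\sup_{x\in T}\ip gx$ with $g$ Gaussian. For a matrix, $\|\cdot\|_2$ is the Hilbert--Schmidt norm. We use the following classical facts.

\begin{itemize}
\item[(F1)] A $1$-Lipschitz function of $g$ deviates from its mean by $u$ or more, in a given direction, with probability at most $e^{-u^2/2}$. The maximum of $K$ such centered functions has mean at most $\sqrt{2\log K}$. The singular values of a $k\times M$ Gaussian matrix, $k\le M$, are within $\sqrt k+u$ of $\sqrt M$ with probability at least $1-2e^{-u^2/2}$; see \cite{DS}.
\item[(F2)] If $T$ is a compact set of unit vectors and $G$ is Gaussian with $k$ rows, then $\E\min_{x\in T}\|Gx\|_2\ge\sqrt k-1-\ell_*(T)$ \cite{Gor}.
\item[(F3)] There is a universal $C_K\ge1$ such that every $\R^N$ has a subspace $H$ of dimension at least $N/2$ on which $\|\xi\|_2\le C_K\|\xi\|_1/\sqrt N$ \cite{Kas}.
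\item[(F4)] For a probability measure on $\R^q$ and $0<u\le1/2$, some set of at most $C(q/u)\log(1/u)$ points of its support meets every closed half-space of measure at least $u$ \cite{HW}.
\item[(F5)] Let $f$ be a homogeneous polynomial map of degree $1$ or $2$ between Euclidean spaces, and let $z$ be uniform on the unit sphere. For $u\ge2$, we have $\|f(z)\|_2\le eu(\E\|f(z)\|_2^2)^{1/2}$ with probability at least $1-e^{-u}$. Indeed, the Gaussian inequality $\|f\|_{L^u}\le u\|f\|_{L^2}$ \cite[Chapter 5]{Jan} passes to vector values by Minkowski's inequality and to the sphere by polar coordinates.
\end{itemize}

\begin{lemma}\label{mesh}
Let $B$ have $p$ columns, each of norm at most $1$, and let $\tau>0$. The variable $Z=\|(|B^\top g|-\tau)_+\|_2$ satisfies
\begin{equation}\label{noise}
\E Z^2\le pe^{-\tau^2/2},\qquad \ip g{B\gamma}\le\tau\|\gamma\|_1+Z\|\gamma\|_2\quad\text{for all }\gamma .
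\end{equation}
If $G$ is Gaussian with $k\ge36$ rows, then with probability at least $3/4$ every $\gamma\in\ker GB$ satisfies
\[
\|B\gamma\|_2\le4k^{-1/2}\big(\tau\|\gamma\|_1+\sqrt p\,e^{-\tau^2/4}\|\gamma\|_2\big).
\]
\end{lemma}
\begin{proof}
The entries of $B^\top g$ have variance at most $1$, and $2\int_0^\infty x^2\varphi(x+\tau)\,dx\le e^{-\tau^2/2}$ for the normal density $\varphi$. This gives \eqref{noise}. Let $T$ be the set of unit vectors $B\gamma$ for which the parenthesis is at most $\sqrt k/4$. We must show that $\ker G$ misses $T$. By \eqref{noise}, $\ell_*(T)\le\sqrt k/2$, so (F1) and (F2) bound the probability of failure by $e^{-2}$.
\end{proof}

\begin{lemma}\label{poly}
Let $\mathcal Z\subset\R^q$ be a set of at most $J$ unit vectors, let $t\ge1$, and put $[x]=\max_{z\in\mathcal Z\cup\{0\}}|\ip xz|$. There is a norm on $\R^q$, whose unit ball is the symmetric convex hull of at most $Cqe^{2t^2}$ points, such that
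\[
[x]\le\|x\|\le2[x]+2t^{-1}\sqrt{2\log(4J)}\,\|x\|_2 .
\]
\end{lemma}
\begin{proof}
Let $\tau=\sqrt{2\log(4J)}$. The symmetric convex set $Q=\{[x]\le\tau\}$ has Gaussian measure at least $1/2$. Take $x\in Q$ with $\|x\|_2\le t$ and a closed half-space $x+\mathcal H$ with $x$ on its boundary. Its intersection with $2Q$ contains $x+(\mathcal H\cap Q)$. A change of variables and the Cauchy--Schwarz inequality give
\[
\mathbb P\big(g\in x+(\mathcal H\cap Q)\big)\ge e^{-\|x\|_2^2}\,\mathbb P(g\in\mathcal H\cap Q)^2\ge e^{-t^2}/16 .
\]
Apply (F4) to the Gaussian measure conditioned on $2Q$. We obtain at most $Cqe^{2t^2}$ points of $2Q$ that meet all these half-spaces. By separation, their convex hull contains every $x\in Q$ with $\|x\|_2\le t$. Take $2\tau$ times the gauge of their symmetric convex hull.
\end{proof}

\begin{pfof}{Theorem \ref{rigid}}
The constants $c,C$ in this proof do not depend on $c_0,c_1$, which are taken small. By \eqref{hyp}, $L$ and $n/s\ge L/c_0$ are then large. We build a norm and vectors $y_i$ whose sparse combinations are long (Step 3), although some $y_i\otimes\xi$ is short in each quotient of dimension $k$ (Step 4). Steps 5 and 6 turn these into a subspace.

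\medskip\noindent\emph{Step 1: parameters.} Set
\[
N=\lceil s^4/n^3\rceil,\qquad d=\lfloor n/(2N)\rfloor,\qquad J=d^5,\qquad m=288C_K^2S/s .
\]
Then $N\le s$, $1\le m\le n/s$ and $n/(4s)\le d\le(n/s)^4$. Also
\begin{equation}\label{RN}
R/N\ge L^3 .
\end{equation}
For $N=1$ this is assumed, and otherwise $R/N\ge s/N\ge\frac12(n/s)^3$.

The \emph{scales} are the numbers $b=1,a,\dots,a^{\nu-1}$, where $a^{\nu-1}\le m<a^\nu$. Let $r=\lceil12\log d/\log a\rceil$. Both $r$ and $\nu$ are at most $C\chi$. Let $d_1$ be the power of two in $(d/(2r\nu),d/(r\nu)]$, and put $d'=r\nu d_1$ and
\begin{equation}\label{q0}
q_0=\frac{d_1}{4a^2m}\ge\frac{cR}{Na^2\chi^2}.
\end{equation}
From \eqref{hyp}, \eqref{k}, \eqref{RN} and \eqref{q0} we get
\begin{equation}\label{small}
\frac{\nu^2L^2L_0}{q_0}\le Cc_0,\qquad \frac{\nu^2L_0k}{LNq_0}\le Cc_1 .
\end{equation}
In particular $q_0\ge1$. The same relations show that $K=32r\nu k/N$ satisfies
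\begin{equation}\label{K}
K\le d_1,\qquad 1+2K/q_0\le CL/L_0 .
\end{equation}

Write $\R^{d'}$ as an orthogonal sum of $r\nu$ \emph{layers} of dimension $d_1$, with $r$ layers for each scale. Split each layer of scale $b$ into $4ab$ coordinate \emph{blocks} of dimension $q=d_1/(4ab)$. Thus $q/q_0=am/b\ge1$. Put $\mu=100\log d/\sqrt q$. The numbers $q$ and $\mu$ depend on the layer.

\medskip\noindent\emph{Step 2: random vectors.} In each layer, choose $z_1,\dots,z_J$ as follows: pick a block uniformly, then a uniform unit vector in it. All choices are independent. Call a bilinear map $F$ from a layer to a Euclidean space \emph{admissible} if
\begin{itemize}
\item[--] for each unit $z'$, the map $F(\cdot,z')$ has Hilbert--Schmidt norm at most $1$;
\item[--] for each block, $F(z,z)$ has mean zero over its unit sphere.
\end{itemize}

\begin{lemma}\label{random}
With positive probability, the following statements hold, the last three in every layer.
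\begin{itemize}
\item[(P1)] For each scale $b$ and each set of $b$ indices, the corresponding vectors occupy at least $rb/2$ blocks in total in the $r$ layers of scale $b$.
\item[(P2)] $|\ip{z_i}{z_{i'}}|\le\mu$ for $i\ne i'$.
\item[(P3)] $J^{-1}\sum_iz_iz_i^\top\preceq(2/d_1)\Id$.
\item[(P4)] $J^{-1}\sum_i\max_{i'}\|F(z_i,z_{i'})\|_2^2\le\mu^2$ for every admissible $F$. The maximum includes $i'=i$.
\end{itemize}
\end{lemma}
\begin{proof}
For (P1), reveal the $rb$ choices in turn. Each falls in an occupied block with conditional probability at most $1/(4a)$. So a given set fails with probability at most $2^{rb}(4a)^{-rb/2}\le d^{-6b}$, and there are at most $d^{5b}$ sets.

Now fix a layer. By (F5) with $u=15\log d$, (P2) fails with probability at most $J^2d^{-15}$. The matrix in (P3) has mean $\Id/d_1$ and mean squared Hilbert--Schmidt deviation at most $1/J$. Hence (P3) fails with probability at most $d^{-3}$.

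For (P4), condition on the blocks chosen and fix an admissible $F$. If $z$ is uniform on the sphere of a block and $z'$ is a fixed unit vector, then
\[
\E\|F(z,z')\|_2^2\le1/q,\qquad \E\|F(z,z)\|_2^2\le2/q .
\]
For the second bound, the coordinates of $F$ on the block are traceless matrices $F_j$ with $\sum_j\|F_j\|_2^2\le q$, and $\E\ip{F_jz}z^2\le2\|F_j\|_2^2/q^2$. By (F5), each of the two norms exceeds $0.6\mu$ with probability at most $d^{-15}$.

Call $i$ \emph{bad} if $\|F(z_i,z_{\pi(i)})\|_2>0.6\mu$ for some index $\pi(i)$. Without its loops, the graph of a function is $3$-colorable. So if there are $3d^4$ bad indices, some set $I$ of $d^4$ of them satisfies $\pi(i)\notin I\setminus\{i\}$ for all $i\in I$. For fixed $I$ and $\pi|_I$, the $d^4$ events are independent given the vectors outside $I$. Hence there are $3d^4$ bad indices with probability at most $J^{2d^4}d^{-15d^4}=d^{-5d^4}$.

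The values of $F$ span a space of dimension at most $d_1^2$, so we may assume that they lie in $\R^{d_1^2}$. The admissible maps then lie in the unit ball of a space of dimension at most $d^4$, normed by the supremum over pairs of unit vectors. They have a $1/d$-net of at most $(3d)^{d^4}$ admissible maps. With probability at least $1-d^{-3d^4}$, each map in the net has fewer than $3d^4$ bad indices. The average in (P4) is then at most $(0.6\mu+1/d)^2+3/d\le\mu^2$ for every admissible $F$.

There are at most $d$ layers, so the failure probabilities add up to less than $1$.
\end{proof}

\noindent\emph{Step 3: a norm.} Fix vectors as in Lemma \ref{random}. In each block $\omega$, apply Lemma \ref{poly} with $t^2=L/8$ to the $z_i$ that lie in $\omega$, and call the result $\|\cdot\|_\omega$. On $\R^{d'}$ define
\[
\|x\|=\frac1r\sum_{\text{layers}}\sqrt{q/q_0}\sum_{\omega\text{ in the layer}}\|x_\omega\|_\omega .
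\]
The unit ball is the convex hull of rescaled unit balls of the blocks. Repeating columns if necessary, we obtain a $d'\times M$ matrix $A$ with
\[
\|x\|=\min\{\|f\|_1:\ Af=x\},\qquad n/N\le M\le Cde^{L/4}.
\]
Let $y_i\in\R^{d'}$ be the sum of the vectors $z_i$ over all layers, and let $Y$ have columns $y_i$. We claim that
\begin{equation}\label{long}
\sqrt m\,\|u\|_2\le2\|Yu\|+3\|u\|_1\qquad\text{for all }u\in\R^J .
\end{equation}
Let $u_b^*$ be the $b$-th largest of the $|u_i|$. Suppose that a block $\omega$ of scale $b$ contains $z_i$ for one of the $b$ largest entries. Testing against $z_i$ and using (P2) gives
\[
\|(Yu)_\omega\|_\omega\ge u_b^*-\mu\sum_{i':\,z_{i'}\in\omega}|u_{i'}| .
\]
We sum over these blocks and use (P1). Since $q/q_0=am/b$,
\[
\|Yu\|\ge\frac{\sqrt m}2\sum_b\sqrt{ab}\,u_b^*-\frac{100\nu\log d}{\sqrt{q_0}}\|u\|_1 .
\]
The last coefficient is at most $1$ by \eqref{small}. Grouping the entries of rank in $[b,ab)$ gives $\|u\|_2\le\sum_b\sqrt{ab}\,u_b^*+\|u\|_1/\sqrt m$. This proves \eqref{long}.

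\medskip\noindent\emph{Step 4: quotients.} View $x\in\R^{d'}\otimes\R^N$ as a matrix with columns $x(j)$, and put $\tn x^2=\sum_{j\le N}\|x(j)\|^2$. Let $H\subset\R^N$ be given by (F3).

\begin{lemma}\label{short}
For every subspace $E\subset\R^{d'}\otimes\R^N$ of codimension at most $k$, there are an index $i$, a unit vector $\xi\in H$ and $x\in y_i\otimes\xi+E$ such that $\tn x\le1/(16C_K)$.
\end{lemma}
\begin{proof}
Consider one layer. Let $D\ge1$ be the least power of two with $Dq\ge K$. By \eqref{K}, $D\le CL/L_0$, and the blocks can be partitioned into groups of $D$. For the span $U$ of a group, let $P$ act on $U\otimes\R^N$ as the orthogonal projection with kernel $E\cap(U\otimes\R^N)$. This defines a projection on the layer tensored with $\R^N$, and
\[
\tr P\le kd_1/(Dq).
\]
For each block $\omega$, define an operator $\Theta_\omega$ on $\R^N$ by
\[
\ip{\Theta_\omega\xi}{\xi'}=\E_z\ip{P(z\otimes\xi)}{z\otimes\xi'},
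\]
where $z$ is uniform on the sphere of $\omega$. Let $\Theta=\bigoplus_\omega\Id_\omega\otimes\Theta_\omega$ and $W=P-\Theta$. Then $0\preceq\Theta\preceq\Id$ and $\tr\Theta=\tr P$. Hence $W$ is symmetric, has operator norm at most $1$, and satisfies $\|W\|_2^2\le2\tr P$. For each $j\le N$, the map
\[
F_j(z,z')=\big(\ip{z\otimes e_{j'}}{W(z'\otimes e_j)}\big)_{j'\le N}
\]
is admissible. Indeed, $F_j(\cdot,z')$ has Hilbert--Schmidt norm $\|W(z'\otimes e_j)\|_2$, and the means vanish by the definition of $\Theta$.

Let $\omega(i)$ be the block of $z_i$. By (P3),
\[
\frac1J\sum_i\tr\Theta_{\omega(i)}\le\frac{2\tr\Theta}{d_1}\le\frac{2k}{Dq}\le\frac N{16r\nu}.
\]
Let $H_i$ be the set of vectors of $H$ that are orthogonal, in every layer, to the eigenvectors of $\Theta_{\omega(i)}$ with eigenvalue above $1/2$. Its codimension in $H$ is at most $N/8$ on average. So $\dim H_i\ge N/4$ for at least half of the indices. Choose $i$ uniformly among these, and then $\xi$ uniformly on the unit sphere of $H_i$.

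In each layer, let $\zeta=(\Id-\Theta_{\omega(i)})^{-1}\xi$, the inverse being taken on the spectral subspace of $[0,1/2]$, where it has norm at most $2$. Define $x'=W(z_i\otimes\zeta)$. Then
\[
z_i\otimes\xi-x'=(\Id-P)(z_i\otimes\zeta)\in E .
\]
So the sum $x$ of the vectors $x'$ over all layers belongs to $y_i\otimes\xi+E$.

It remains to estimate $x'$. Given $i$, we have $\E\zeta\zeta^\top\preceq(16/N)\Id$. With (P3), this yields
\[
\E\sum_j\|x'(j)\|_2^2\le\frac{C\|W\|_2^2}{Nd_1}\le\frac{Ck}{NDq}.
\]
Next, $\ip{x'(j)}{z_{i'}}=\ip\zeta{F_j(z_i,z_{i'})}$. Given $i$, the vector $\zeta$ is subgaussian with constant $C/\sqrt N$. The usual bound for a maximum of $J$ subgaussian variables, followed by (P4), gives
\[
\E\sum_j\max_{i'}\ip{x'(j)}{z_{i'}}^2\le C\mu^2\log J\le CL_0^3/q .
\]
The columns of $x'$ are supported on one group of $D$ blocks. By Lemma \ref{poly},
\[
\sum_\omega\|x'(j)_\omega\|_\omega\le2D\max_{i'}|\ip{x'(j)}{z_{i'}}|+C\sqrt{DL_0/L}\,\|x'(j)\|_2 .
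\]
We combine the last three displays, use $D\le CL/L_0$, and sum over the layers by Minkowski's inequality. This gives
\[
\big(\E\tn x^2\big)^{1/2}\le\frac{C\nu}{\sqrt{q_0}}\Big(L\sqrt{L_0}+\sqrt{\frac{L_0k}{LN}}\Big)\le C(\sqrt{c_0}+\sqrt{c_1})
\]
by \eqref{small}. The right-hand side is at most $1/(16C_K)$ for small $c_0,c_1$.
\end{proof}

\noindent\emph{Step 5: the subspace and its distortion.} Let $w=\lfloor s/N\rfloor$, so that $s/2\le Nw\le s$. Write
\[
\R^p=\R^{J\times N\times w}\oplus\R^{M\times N\times36M}\oplus\R^{p'} .
\]
The first two dimensions are at most $ne^{20L_0}$ and $Cne^{4L_0+L/2}$. Since $L_0\le c_0L$, we have $p'\ge p/2$. For $\gamma\in\R^p$, let $u\in\R^{J\times N}$ and $f\in\R^{M\times N}$ be the sums of its first two parts over their last index. Conversely, $\bar u$ and $\bar f$ denote the vectors of $\R^p$ obtained by spreading each entry evenly over that index. Spreading preserves the $\ell_1$-norm.

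Let $V=\{\bar u:\ u\in\R^J\otimes H\}$ and let $\Pi$ be the orthogonal projection onto $V^\perp$. Let $G$ be Gaussian with $p$ columns and $n-d'N\ge n/2$ rows. By Lemma \ref{mesh} with $\tau=2\sqrt L$ and by (F1), we can fix $G$ so that:
\begin{itemize}
\item[(G1)] $\|\Pi\gamma\|_2\le12\sqrt{L/n}\,\|\gamma\|_1+6e^{-L/2}\|\gamma\|_2$ on $\ker G\Pi$;
\item[(G2)] $G$ has operator norm at most $3\sqrt{MN}$ on the space of vectors $\bar f$;
\item[(G3)] the singular values of the restriction of $G$ to $\R^{p'}$ are at least $\sqrt{p'}/2$.
\end{itemize}
Define
\[
X_0\gamma=(Yu+Af,\ G\Pi\gamma),\qquad\Gamma=\ker X_0 .
\]

Let $\gamma\in\Gamma$. Then $\|Yu(j)\|\le\|f(j)\|_1$, so \eqref{long} gives $\sum_j\|u(j)\|_2\le3\|\gamma\|_1/\sqrt m$. Let $u'$ be the projection of $u$ onto $\R^J\otimes H$. Then
\[
\|\gamma-\Pi\gamma\|_2=\|u'\|_2/\sqrt w,\qquad\|u-u'\|_2\le\sqrt w\,\|\Pi\gamma\|_2 .
\]
Apply (F3) to $u'^\top g\in H$ and take expectations. Since $\E\|u'^\top g\|_2\ge\sqrt{2/\pi}\,\|u'\|_2$, we get
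\[
\|u'\|_2\le\frac{C_K}{\sqrt N}\sum_j\|u'(j)\|_2\le\frac{3C_K\|\gamma\|_1}{\sqrt{mN}}+C_K\|u-u'\|_2 .
\]
As $mNw\ge144C_K^2S$, it follows that
\[
\|\gamma\|_2\le\frac{\|\gamma\|_1}{4\sqrt S}+(1+C_K)\|\Pi\gamma\|_2 .
\]
By (G1) and \eqref{hyp}, the last term is at most $\|\gamma\|_1/(4\sqrt S)+\|\gamma\|_2/2$. This proves \eqref{dist}.

\medskip\noindent\emph{Step 6: rigidity.} Let $x\in\R^{d'}\otimes\R^N$. Choose $f$ with $Af=x$ and $\|f(j)\|_1=\|x(j)\|$ for all $j$. Then $\|\bar f\|_1\le\sqrt N\,\tn x$, and (G2) gives $\|G\bar f\|_2\le\frac12\sqrt N\,\tn x$. By (G3), some $\gamma'\in\R^{p'}$ satisfies $G\gamma'=-G\bar f$ and $\|\gamma'\|_1\le2\|G\bar f\|_2$. The vector $\gamma_x=\bar f+\gamma'$ lies in $V^\perp$, so
\begin{equation}\label{lift}
X_0\gamma_x=(x,0),\qquad\|\gamma_x\|_1\le2\sqrt N\,\tn x .
\end{equation}
Together with (G3), this shows that $X_0$ is onto. Hence $\Gamma$ has codimension $n$.

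Let $\Gamma'\supset\Gamma$ have codimension at most $k$. Then so does $E=\{x:\ (x,0)\in X_0\Gamma'\}$ in $\R^{d'}\otimes\R^N$. Take $i,\xi,x$ from Lemma \ref{short} and put $v=\overline{e_i\otimes\xi}$. This vector is $s$-sparse and lies in $V$. It satisfies $X_0v=(y_i\otimes\xi,0)$ and $\|v\|_1=\|\xi\|_1\ge\sqrt N/C_K$. Therefore $v-\gamma_x\in\Gamma'$, and $\|\gamma_x\|_1\le\|v\|_1/8$ by \eqref{lift}. Dividing by $\|v\|_1$ proves rigidity.
\end{pfof}

\begin{pfof}{Theorems \ref{lasso} and \ref{dantzig}}
On $\R^n$, let $\|x\|_X=\min\{\|\beta\|_1:\ X\beta=x\}$. The dual norm is $\|X^\top\cdot\|_\infty$. By \eqref{dist}, any $s$ coordinates carry at most one eighth of the $\ell_1$-norm of a vector of $\Gamma$. Hence $\|Xv\|_X=\|v\|_1$ for every $s$-sparse $v$.

\medskip\noindent\emph{The target.} Let $\mathcal V$ be a $1/8$-net, for the $\ell_1$-norm, of the $s$-sparse vectors with $\|v\|_1=1$. We can take $|\mathcal V|\le\binom ps17^s\le(47p/s)^s$. For $v\in\mathcal V$, let $T_v$ be the set of the vectors $X(z-v)$ with $\|z\|_1\le1/4$, normalized in $\ell_2$. None of them is zero.

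For any $G\in\R^{k\times n}$, rigidity applied to $\ker GX$ shows that $\ker G$ meets $\bigcup_vT_v$. By (F2) and (F1),
\[
\sqrt k-1\le\ell_*\Big(\bigcup_vT_v\Big)\le\max_v\ell_*(T_v)+\sqrt{2\log|\mathcal V|}.
\]
The hypothesis on $k$ then provides $v$ with $\ell_*(T_v)\ge\frac34\sqrt k$. Consider the cone
\[
\mathcal C=\big\{e\in\R^n:\ \ip e{Xv}\ge\tfrac14\|X^\top e\|_\infty\big\}.
\]
Its elements have non-positive inner products with $T_v$, so the Euclidean distance from $\varepsilon$ to $\mathcal C$ is at least $\sup_{x\in T_v}\ip\varepsilon x$. By (F1), with probability at least $1-e^{-k/32}$,
\begin{equation}\label{far}
\operatorname{dist}(\varepsilon,\mathcal C)\ge\varrho:=\sigma\sqrt k/2 .
\end{equation}
We work on this event and write $\Lambda=\|X^\top\varepsilon\|_\infty$.

Let $e_0$ be the shortest vector with $\|X^\top e_0\|_\infty\le1$ and $\ip{e_0}{Xv}=1$. It is the shortest subgradient of the polyhedral norm $\|\cdot\|_X$ at $Xv$. So there is $t_0>0$ with
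\begin{equation}\label{descent}
\|Xv-te_0\|_X=1-t\|e_0\|_2^2\qquad(0\le t\le t_0).
\end{equation}
Since $\varepsilon+2\Lambda e_0\in\mathcal C$, \eqref{far} gives $\Lambda\ge\lambda_*:=\varrho/(2\|e_0\|_2)$. We take $\bs=Bv$, where the deterministic number $B$ is so large that $B\ge\lambda_*/t_0$, that $B\ge\varrho^2/\lambda_*$, and that $\|x\|_X>B/4$ implies $\|x\|_2\ge\varrho$.

\medskip\noindent\emph{The lasso.} Let $h=\beta^\ell-\bs$. If $\|Xh\|_X>B/4$, then \eqref{low} follows from the choice of $B$ and from $\|h\|_1\ge\|Xh\|_X$. Suppose otherwise. By optimality, the residual $e=\varepsilon-Xh$ satisfies $\|X^\top e\|_\infty\le\lambda_\ell$ and $\ip e{X\beta^\ell}=\lambda_\ell\|\beta^\ell\|_1$. Hence
\[
B\ip e{Xv}=\lambda_\ell\|\beta^\ell\|_1-\ip e{Xh}\ge\lambda_\ell(B-2\|Xh\|_X)\ge\lambda_\ell B/2 .
\]
Let $t=\min\{1,5\Lambda/\lambda_\ell\}$ and $e'=(1-t)\varepsilon+te=\varepsilon-tXh$. Then
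\[
\ip{e'}{Xv}-\tfrac14\|X^\top e'\|_\infty\ge\tfrac14\big(t\lambda_\ell-5(1-t)\Lambda\big)\ge0 .
\]
So $e'\in\mathcal C$, and \eqref{far} yields $t\|Xh\|_2\ge\varrho$. This gives the first bound in \eqref{low}. The second follows from
\[
\varrho^2\le t^2\|Xh\|_2^2\le t^2(\lambda_\ell+\Lambda)\|h\|_1\le6\Lambda\|h\|_1 .
\]

\noindent\emph{The Dantzig selector.} Let $h=\beta^d-\bs$. Since $\lambda_*\le\Lambda$, every $\beta$ with $X\beta=X\bs-\theta\lambda_*e_0$ is feasible. By \eqref{descent},
\[
B+\ip{e_0}{Xh}\le\|\beta^d\|_1\le B-\theta\lambda_*\|e_0\|_2^2 .
\]
Therefore $\|Xh\|_2\ge\theta\lambda_*\|e_0\|_2=\theta\varrho/2$ and $\|h\|_1\ge\theta\lambda_*\|e_0\|_2^2\ge\theta\varrho^2/(4\Lambda)$.
\end{pfof}

\begin{pfof}{Theorem \ref{main}}
For (i), apply Theorem \ref{rigid} with $a=2$, so that $\chi=L_0/\log2$. Since $RL\le n$, we get $k\ge cRL/L_0^5$. Moreover $R\ge sL$ and $\log(47p/s)\le3L$. Thus $k\ge128s\log(47p/s)$ once $L/L_0^5$ exceeds a universal constant.

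For (ii), let $a$ be the power of two in $(L^{\alpha/4}/2,L^{\alpha/4}]$. For $L\ge C_\alpha$ we have $64s\le S$, $L_0\le3\log L$ and $\chi\le15/\alpha$. Also $R\ge sL\ge n/(2L^{1-\alpha})\ge L^3$, because $n\ge L^4$. So \eqref{hyp} holds, and
\[
\frac{RL}{a^2L_0}\ge\frac{nL^{\alpha/2}}{6\log L}\ge n .
\]
Hence $k\ge c\alpha^4n$. Finally, $s\log(47p/s)\le3n/L^{1-\alpha}\le k/128$ for $L\ge C_\alpha$.
\end{pfof}

\begin{pfof}{Proposition \ref{upper}}
By John's theorem \cite{John}, we can choose $X$ with kernel $\Gamma$ whose columns $X_j$ have norm at most $1$ and satisfy $\sum_j\pi_jX_jX_j^\top=\Id$, where $0\le\pi_j\le1$ and $\sum_j\pi_j=n$. Given $\gamma$, put $\gamma'_j=\pi_j\ip{X_j}{X\gamma}$. Then $\gamma-\gamma'\in\Gamma$, $\|\gamma'\|_1\le\sqrt n\|X\gamma\|_2$ and $\|\gamma'\|_2\le\|X\gamma\|_2$. Applying \eqref{dist} to $\gamma-\gamma'$ gives \eqref{interp}. In particular,
\begin{equation}\label{udp}
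\sqrt s\,\|\gamma\|_2\le\tfrac18\|\gamma\|_1+2\sqrt R\,\|X\gamma\|_2 .
\end{equation}

Use \eqref{noise} for $X$, with $g=\varepsilon/\sigma$ and $\tau=2\sqrt{\log(p/s)}$. By Markov's inequality, $Z\le\sqrt s$ with probability at least $1-s/p$. On this event, the optimality of $\beta^\ell=\bs+h$ gives
\[
\tfrac12\|Xh\|_2^2\le\sigma\tau\|h\|_1+\sigma\sqrt s\,\|h\|_2+\lambda_\ell\big(2\sqrt s\,\|h\|_2-\|h\|_1\big).
\]
Since $\lambda_\ell=2\sigma(\tau+1)$, \eqref{udp} turns this into
\[
\tfrac12\|Xh\|_2^2+\tfrac14\lambda_\ell\|h\|_1\le5\lambda_\ell\sqrt R\,\|Xh\|_2 .
\]
Hence $\|Xh\|_2\le10\lambda_\ell\sqrt R$ and $\|h\|_1\le50\lambda_\ell R$.

Last, take $G$ from Lemma \ref{mesh} for the matrix $X$, the same $\tau$ and $k=\lceil CR\tau^2\rceil$. If $C$ is large, then $2\sqrt R\,\|X\gamma\|_2\le\frac18(\|\gamma\|_1+\sqrt s\,\|\gamma\|_2)$ on $\ker GX\supset\Gamma$. By \eqref{udp}, $\sqrt s\,\|\gamma\|_2\le\frac27\|\gamma\|_1$ on this subspace.
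\end{pfof}

\end{document}
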